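# Combinatorial Causal Bandits with Small Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial causal bandits (CCB), an agent looks for the best joint intervention on a causal network. A main reason to use a causal model is that cheap experiments may reveal the effects of interventions that were never tried. For binary generalized linear models (BGLMs), existing algorithms play the large interventions themselves and assume that passive observation already covers every direction of the parameter space. This paper determines what can be learned without that assumption when an experiment may set at most $r$ of the $n$ variables. For every fixed $r$, the sample complexity is $\exp(\tilde\Theta(n^{1/r}))$, up to factors polynomial in the slope ratio of the link functions. For $\log_2 n\le r\le n^c$, where $c>0$ is an absolute constant, it is $n^{\Theta(\log n)}$. The upper bounds come from a non-adaptive algorithm that learns every interventional distribution, with no graph skeleton and no weight gap. The lower bounds hold for adaptive algorithms that know the graph. We also show that, when all conditional probabilities are at least $1/n$, atomic interventions have sample complexity $n^{\Theta(\log n)}$.

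## 1 Introduction

In a multi-armed bandit problem, an agent repeatedly selects an arm and sees a random reward. It aims either to keep its regret small or to find a good arm in few rounds. When there are exponentially many arms, both aims require that playing one arm teach the agent about others.

Causal bandits (Lattimore et al., 2016) obtain this transfer from a causal graph. The arms are interventions, and the agent observes every variable. Feng and Chen (2023) introduced the combinatorial version on BGLMs, and Xiong and Chen (2023) studied its pure exploration. Feng, Xiong and Chen (2023) then removed the need for a known graph. They observed that nonnegative weights prevent causal effects from cancelling, so atomic interventions reveal the ancestors of each node.

Their result raises a further question. Small experiments reveal the causal order, but do they reveal the effects of large interventions? A laboratory may be able to perturb two or three genes at a time while wishing to select a combination of twenty. For BGLMs, all three papers avoid the question through their Assumption 3. In the unknown-graph paper, it says that each ancestor of a node takes both values with probability at least $\zeta$, given *all* the other ancestors. The conditioning includes that ancestor's own descendants. As a result, $\zeta$ can be exponentially small even on a star (Section 6), and it can be zero.

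We answer the question without this assumption. The table gives the number of rounds needed to select a near-optimal intervention, at constant accuracy, when each experiment sets at most $r$ variables. The slopes of the links lie in $[\kappa,L]$, and $C$ is an arbitrarily large constant.

| Experiments | Upper bound | Lower bound |
|---|---|---|
| fixed $r\ge1$ | $(L/\kappa)^4\exp(O(n^{1/r}\log n))$ | $(L/\kappa)^C\exp(\Omega((n/\log^2n)^{1/r}))$ |
| fixed $r$; constant $L/\kappa$ | $\exp(O(n^{1/r}\log n))$ | $\exp(\Omega(n^{1/(r+1.6)}))$ |
| $\log_2n\le r\le n^c$; constant $L/\kappa$ | $n^{O(\log n)}$ | $n^{\Omega(\log n)}$ |

Thus atomic interventions can find the causal order in polynomially many rounds and still need exponentially many to find the weights. Allowing two variables per experiment reduces the exponent from about $n$ to about $\sqrt n$. Further variables keep helping until $r$ is about $\log n$. From there until $n^c$, they change only the constant in the exponent.

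The contributions are:

- (a) lower bounds for every budget $r\le n^c$ (Theorems 1 and 2);
- (b) an inequality showing that an affine function of a monotone system is controlled by its values under small interventions (Lemma 8);
- (c) an algorithm without graph skeleton that attains the upper bounds in the table (Theorem 10);
- (d) a replacement of Assumption 3 by ordinary positivity, with a matching lower bound (Theorem 12).

## 2 Related Works

Three lines of research bear on these results.

### 2.1 Causal Bandits

The closest papers are Feng and Chen (2023), Xiong and Chen (2023), and Feng, Xiong and Chen (2023). We use their model, threshold coupling and pseudo-likelihood estimator, and the ancestor test of the third paper. The exponential lower bound in that paper concerns unrestricted mechanisms, which have exponentially many parameters. Our lower bounds hold inside the BGLM class.

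Unknown graphs are also studied by Lu et al. (2021), Malek et al. (2023), Yan and Tajer (2024), and Shahverdikondori et al. (2025). In these works the agent may play the actions among which it must choose.

### 2.2 Joint Effects from Small Experiments

Single-variable experiments identify linear models (Hyttinen et al., 2012). For nonlinear models, identification and extrapolation results hold under Gaussian additive noise (Saengkyongam and Silva, 2020), factorization assumptions (Bravo-Hermsdorff et al., 2023), and additive outcomes (Kekić et al., 2025). Šola et al. (2026) treat extrapolation from axis-aligned data.

Finite-sample results for discrete networks use large interventions (Acharya et al., 2018) or positivity of joint parent configurations (Bhattacharyya et al., 2020). They are exponential in the in-degree. We know of no earlier result that determines the trade-off between intervention size and sample size for generalized linear networks.

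### 2.3 Monotone Circuits

The simplest case of our construction is the familiar layered poset with an exponentially large Möbius function (see Ziegler, 1991). Counting changes along a monotone chain is in the spirit of Markov (1958). We also use majority voting (von Neumann, 1956), recursive amplification (Moore and Shannon, 1956), sorting networks (Batcher, 1968), and the simulation of negations on a slice (Berkowitz, 1982).

## 3 Model

**Causal Models.** There are binary variables $X_1,\dots,X_n$ on an unknown directed acyclic graph. The reward $Y=X_n$ has no children. In a BGLM,

$$P(X_j=1\mid \mathrm{Pa}(X_j))=p_j(X):=f_j\Big(\theta_{0j}+\sum_i\theta_{ij}X_i\Big).$$

The unknown weights lie in $[0,1]$, and $\theta_{ij}=0$ unless $X_i$ is a parent of $X_j$. The intercept replaces the constant node used in earlier papers. Their zero-mean noise in the conditional probability is averaged out.

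**Assumption 1.** The links $f_j$ are known and satisfy $0<\kappa\le f_j'\le L$.

These bounds are needed only on the interval of arguments that can occur. Clipping the derivative elsewhere makes them hold on $\mathbb R$ without changing the model.

A *monotone system* is an ordered list of Boolean nodes, each with a *rule* that is a nondecreasing Boolean function of the earlier nodes. Node $k$ is a *fault* of a vector $x$ if $x_k$ differs from the value of its rule at $x$. The vectors with at most $r$ faults are exactly the outcomes of interventions on at most $r$ nodes.

A BGLM can be generated from independent uniform thresholds $U_j$ by setting $X_j=\mathbb I\{U_j\le p_j(X)\}$. Once the thresholds are fixed, it is a monotone system.

**Combinatorial Causal Bandits with a Budget.** An intervention clamps some variables other than $Y$ to given values. We write $P_a$ and $\mathbb E_a$ for the law and expectation under intervention $a$. Let $\mathcal A_r$ contain the interventions on at most $r$ nodes, so $|\mathcal A_r|\le(2n)^r$.

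An agent with *budget* $r$ plays one action from $\mathcal A_r$ in each round and observes all variables. It is given a target set $\mathcal A$ of interventions of any size. With probability at least $1-\delta$, it must output an action in $\mathcal A$ whose expected reward is within $\varepsilon$ of the best in $\mathcal A$. Its sample complexity is the maximum number of rounds it uses.

## 4 Lower Bounds on BGLM with Small Interventions

This section shows that having few parameters does not make extrapolation easy.

A *hard pair* consists of two BGLMs on $n$ nodes and two target actions. The models have the same graph and links, and differ only in the weights of $Y$. Every edge weight is at least $1/(16n)$. In each model one target is better by $1/16$, and the models disagree about which one. The pair *requires $N$ rounds* if every agent with budget $r$ that finds the better target with probability at least $3/4$ in both models has sample complexity at least $N$.

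**Theorem 1 (Lower Bound for Small Budgets).** The following hold for all sufficiently large $n$.

(i) Fix $C\ge1$ and suppose $n^{1/r}\ge\log^4n$. There is a hard pair, with $L=6$ and some $\kappa>0$, that requires
$$(L/\kappa)^C\exp\big(\Omega_C((n/\log^2n)^{1/r})\big)\text{ rounds.}$$

(ii) Fix $r\ge1$. There is a hard pair with $\kappa=1/4$ and $L=6$ that requires $\exp(\Omega_r(n^{1/(r+1.6)}))$ rounds.

**Theorem 2 (Lower Bound for Polynomial Budgets).** There is an absolute constant $c>0$ such that, for all large $n$ and all $r\le n^c$, some hard pair with $\kappa=1/4$ and $L=6$ requires $n^{\Omega(\log n)}$ rounds.

Both proofs construct an approximate affine relation that no small intervention can break. The following lemma turns such a relation into a hard pair.

**Lemma 3.** Consider a BGLM on at most $n-3$ nodes, with $\kappa\le 1\le L$ and edge weights at least $1/2$. Let $h(x)=v_0+v^\top x$ with $\|v\|_1=1$. If $\mathbb E_a[h(X)^2]\le\omega\le1$ for every $a\in\mathcal A_r$, then the model extends to a hard pair that requires $1/\omega$ rounds.

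For the idea at $r=1$, take $g$ layers of three nodes. The first layer is zero, and each later node is the OR of the preceding layer. Give each node of layer $t$ the coefficient $v_t=(-2)^{1-t}$. Clamping a node of layer $t$ to one switches on all later layers, so the weighted sum is
$$v_t+3\sum_{s=t+1}^g v_s=v_g.$$
Every atomic intervention therefore leaves the sum exponentially small.

With several faults, the nodes that correct one fault may themselves be faulty. A monotone rule cannot simply subtract the intended value from the actual value. We overcome this by ordering all fault histories lexicographically. Below, a *gate* is an AND or OR with two inputs, and constant inputs are allowed.

**Lemma 4.** Let $r\ge1$ and $g,\lambda\ge2$ be integers. Put
$$q=|\{e\in\mathbb Z^g:\|e\|_1<r\}|,\qquad W=2rq(\lambda+1)+1,\qquad v_t=(-\lambda)^{1-t}.$$
There is a monotone system with $g$ layers of $W$ nodes such that every vector with at most $r$ faults satisfies
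$$\Big|\sum_{t=1}^gv_tN_t\Big|\le W\lambda^{-g},$$
where $N_t$ is the number of ones in layer $t$. Rules read only earlier layers, and the last node of each layer has the constant rule $0$. Together, the rules can be computed by $O(gW\log^2W)$ gates. Moreover, $q\le\min\{(2g+1)^{r-1},2^{2g+r}\}$.

Since $\kappa>0$, a BGLM node cannot compute a gate exactly. The agent may also intervene inside a circuit that computes a rule. The next lemma handles both difficulties.

**Lemma 5.** Consider a monotone system with $d$ nodes whose rules may also read $K$ independent fair coins. Suppose the rules are computed together by $S$ gates. Let $r,m\ge1$ and $0<\kappa\le1/4$. There is a BGLM with slopes in $[\kappa,6]$, edge weights at least $1/2$, and
$$n'=O\big(r^2(S+d+K)m^{\log_23}\big)$$
nodes, including the system nodes and the coins, with the following property. Each $a\in\mathcal A_r$ determines a set $D_a$ of at most $r$ system nodes. Under $a$, all faults of the system lie in $D_a$ with probability at least $1-n'\kappa^m$.

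These three lemmas give Theorem 1. For Theorem 2, we use systems that tolerate only $O(\log n)$ faults and hide their nodes among decoys. The locations are drawn afresh in each round by the network's own coins. An intervention on $n^c$ nodes then almost never hits enough real nodes. The proofs are in Appendix A.

**Remark 6.** The difficulty starts with a single extra variable. In the models of Theorem 1, the same number of rounds is needed to estimate the reward of one given intervention on $r+1$ nodes to within $c'/n$, for an absolute constant $c'>0$. This is proved in Appendix A.4.

## 5 BGLM CCB with Small Interventions and without Graph Skeleton

We now give an algorithm that matches these lower bounds. It uses atomic interventions to select regressors for each node, and random interventions from $\mathcal A_r$ to fit the weights. The first step relies on the following fact.

**Lemma 7 (Feng, Xiong and Chen, 2023, Section 5).** Let
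$$A_{ij}=\mathbb E[X_j\mid do(X_i=1)]-\mathbb E[X_j\mid do(X_i=0)],\qquad i\ne j.$$
Then $A_{ij}\ge\kappa\theta_{ij}$. If $X_i$ is not an ancestor of $X_j$, then $A_{ij}=0$.

The main challenge is to bound the smallest eigenvalue of the regression design. For the rest of this section, set
$$g=\lceil r(n+1)^{1/r}\rceil,\qquad \mu=\frac1{25\,n^{2g}(2n)^r}.$$

**Lemma 8 (Small Interventions Control Affine Functions).** Consider a monotone system with at most $n$ nodes. If $|v_0+v^\top x|\le\tau$ for every $x$ with at most $r$ faults, then
$$|v_0|+\|v\|_1\le5n^{g-1}\tau.$$

Here is the idea. Flipping a node with a large coefficient must flip a later node with a fairly large coefficient, since the sum stays small. We prevent that second flip by an intervention. Another node must then make the correction.

Monotonicity places the cascades of these two correcting nodes on disjoint stretches of one increasing chain. Recursing through $g$ scales of coefficients yields a chain with at least $\binom gr$ flips. An increasing chain has at most $n$ flips, which limits the number of scales.

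**Lemma 9.** Let $R$ be a set of ancestors of $X_j$, and put $V=(1,X_R)$. Let $\mathcal A_r(j)\subseteq\mathcal A_r$ contain the actions that clamp only ancestors of $X_j$. Then
$$\sum_{a\in\mathcal A_r(j)}\mathbb E_a[VV^\top]\succeq\frac{1}{25n^{2g}}I.$$

---

**Algorithm 1: BGLM-Small-Unknown**

1. **Input:** budget $r$, links $f_j$ with antiderivatives $F_j$, slope bounds $\kappa,L$, and $\varepsilon,\delta\in(0,1/2)$.
2. Set $\eta=\varepsilon\mu\kappa^2/(8n^3L^2)$ and $m=\lceil2\eta^{-2}\ln(6n^3/\delta)\rceil$.
3. Play each atomic intervention $m$ times and form the empirical differences $\hat A_{ij}$. Set $R_j=\{i\ne j:\hat A_{ij}>\eta\}$.
4. Play $m$ independent uniformly random actions from $\mathcal A_r$.
5. For each $j$, let $\hat\theta_j$ minimize
$$\mathcal L_j(\theta)=\frac1m\sum_t\big(F_j(\theta^\top V_t)-X_{t,j}\,\theta^\top V_t\big)$$
over $[0,1]^{1+|R_j|}$. Here $V_t=(1,X_{t,R_j})$, and the sum covers the rounds of step 4 in which $X_j$ is not clamped.
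6. **Output:** the model $\hat P$ with parent sets $R_j$ and weights $\hat\theta_j$, with probabilities clipped to $[0,1]$.

---

**Theorem 10 (Sample Complexity of BGLM-Small-Unknown).** Under Assumption 1, Algorithm 1 uses at most
$$\exp\big(O(rn^{1/r}\log n)\big)\,(L/\kappa)^4\,\varepsilon^{-2}\log(1/\delta)$$
rounds. With probability at least $1-\delta$, its output satisfies $\mathrm{TV}(\hat P_a,P_a)\le\varepsilon$ simultaneously for every intervention $a$, of any size.

Maximizing the reward in $\hat P$ gives a $2\varepsilon$-optimal action for any target set. An agent with $r\ge\log_2n$ can run the algorithm with budget $\lceil\log_2n\rceil$, which makes the first factor $n^{O(\log n)}$. These facts give all the upper bounds in the table. The proofs are in Appendix B.

**Remark 11.** The exponent $1/r$ depends on both nonlinearity and monotonicity.

For identity links, let $d_k$ be the total effect of $X_k$ on $v^\top X$. Then $d_k=v_k+\sum_l\theta_{kl}d_l$, so $\|v\|_\infty\le n\max_k|d_k|$. Atomic interventions already give a polynomially conditioned design.

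For nonmonotone rules, take $G$ layers of $4r$ nodes. Let $e_t$ be the number of faulty ones minus the number of faulty zeros in layer $t$, with $e_0=0$. Let the rules of layer $t$ switch on $2r+2e_{t-1}$ nodes. With at most $r$ faults,
$$\sum_t(-2)^{1-t}(N_t-2r)=(-2)^{1-G}e_G.$$
The factor in Lemma 8 would then have to be $2^{\Omega(n/r)}$.

## 6 BGLM CCB with Atomic Interventions and Positivity

Random variation in the network can take the place of interventions. Call a BGLM *$\gamma$-positive* if $p_j(x)\in[\gamma,1-\gamma]$ for all $x$ and every node $j$ that has a child.

By averaging, Assumption 3 of Feng, Xiong and Chen (2023) implies $\zeta$-positivity. The converse fails exponentially. Take a fair coin with $n-2$ children, each agreeing with it with probability $3/4$, and make the children parents of $Y$. This model is $1/4$-positive, but it has $\zeta\le3^{-(n-2)}$.

**Theorem 12.** On $\gamma$-positive BGLMs, an agent with budget $1$ obtains the guarantee of Theorem 10 in
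$$(n/\gamma)^{O(\log n)}(L/\kappa)^4\varepsilon^{-2}\log(1/\delta)$$
rounds. For all large $n$, there is a $(1/n)$-positive hard pair with $\kappa=1/5$ and $L=6$ that requires $n^{\Omega(\log n)}$ rounds at budget $1$.

Thus null and atomic interventions, the two kinds used in the initialization phases of Feng, Xiong and Chen, learn the whole model in quasi-polynomially many rounds under positivity. No bound polynomial in both $n$ and $1/\gamma$ is possible. The proof is in Appendix C.

## 7 Future Work

Two gaps remain. When $L/\kappa$ is an absolute constant and $r$ is fixed, we locate the optimal exponent only between $1/(r+1.6)$ and $1/r$. The loss comes from building reliable gates out of noisy nodes. We also do not determine the smallest budget that allows polynomial sample complexity, beyond showing that it exceeds $n^c$.

# Appendix

## A Proofs for Propositions in Section 4

### A.1 Proof of Lemma 3

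Some $x$ has $|h(x)|\le1$, so $|v_0|\le2$. For $l$ in the support of $v$, put $b_l=|v_l|+1/n$. Let $B_+$ and $B_-$ be the sums of $b_l$ over the positive and negative coordinates of $v$. Then $B_++B_-\le2$.

Add fair coins $Z_+,Z_-$ and a reward node, and pad with isolated nodes. For $\sigma\in\{-1,1\}$, use the identity link to define
$$P^\sigma(Y=1\mid x,z)=\frac13+\frac1{16}\Big(\sum_lb_lx_l+B_-z_++B_+z_-+\sigma h(x)\Big).$$
These probabilities lie in $[\frac13-\frac2{16},\frac13+\frac7{16}]\subset[\frac15,\frac45]$. The two models have the same edges, all of weight at least $1/(16n)$.

Let $a_+$ set the positive coordinates of $v$ and $Z_+$ to one, and the negative coordinates and $Z_-$ to zero. Let $a_-$ make the opposite assignment. The reward of $a_+$ minus that of $a_-$ is $\sigma\|v\|_1/16=\sigma/16$.

Only the conditional law of $Y$ depends on $\sigma$. Since $\mathrm{kl}(p\|p')\le(p-p')^2/(p'(1-p'))$, one round contributes KL divergence at most
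$$\frac{25}{4}\,\mathbb E_a[(h/8)^2]\le\omega/2.$$
By the chain rule, $N$ adaptive rounds contribute at most $N\omega/2$. Success probability $3/4$ in both models forces total variation at least $1/2$ between the transcripts. Pinsker's inequality then forces divergence at least $1/2$. Hence $N\ge1/\omega$. ∎

### A.2 Proof of Lemma 4

**Histories.** A *history* of length $t\in\{0,\dots,g\}$ is a vector $e\in\mathbb Z^t$ with $\|e\|_1\le r$. It is *live* if $\|e\|_1<r$. There are at most $q$ live histories of each length.

A live history is a sum of $r-1$ vectors, each zero or a signed unit vector. This gives $q\le(2g+1)^{r-1}$. Choosing signs and absolute values separately gives $q\le2^g\binom{g+r-1}{g}\le2^{2g+r}$.

Order histories of equal length lexicographically. Let $\alpha(e)$ count the live histories strictly before $e$, and let $\beta(e)$ count those at or before $e$. Define
$$y(\emptyset)=0,\qquad y(e,k)=r\big(\alpha(e)+\beta(e)\big)+k,$$
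$$I(e)=\lambda y(e)+r\big(\alpha(e)+\beta(e)\big).$$

If $e$ is live, then $\beta(e)=\alpha(e)+1$ and $|k|\le r$. Otherwise $\beta(e)=\alpha(e)$ and $k=0$. In both cases,
$$2r\alpha(e)\le y(e,k)\le2r\beta(e).$$
Also, $e\prec e'$ implies $\beta(e)\le\alpha(e')$. Hence $y$ is nondecreasing in lexicographic order and takes values in $[0,2rq]$. It follows that $I$ is nondecreasing and takes values in $[0,W-1]$.

Associate with each history the count vector $\nu(e)$ given by
$$\nu_t(e)=I(e_{<t})+e_t=y(e_{\le t})+\lambda y(e_{<t}).\tag{1}$$
If two histories first differ at position $t$, their count vectors first differ there too, in the same direction. Thus $\nu$ strictly preserves lexicographic order.

**Rules.** Consider node $i\in\{1,\dots,W\}$ of layer $t+1$. If no history of length $t$ has $I(e)\ge i$, its rule is $0$. This applies in particular to $i=W$.

Otherwise let $e^*$ be the least such history. Let $e^\flat$ be its shortest prefix of norm $r$, or $e^*$ itself if it is live. Writing $t'$ for the length of $e^\flat$, the rule is
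$$\mathbb I\{(N_1,\dots,N_{t'})\succeq\nu(e^\flat)\}.$$
It is monotone, because increasing bits can only increase the count vector in lexicographic order.

Suppose $(N_1,\dots,N_t)=\nu(e)$ for a history $e$. The rule equals one exactly when $e_{\le t'}\succeq e^\flat$. A history of norm $r$ can be extended only by zeros, so this is equivalent to $e\succeq e^*$, and hence to $I(e)\ge i$. Exactly $I(e)$ rules of layer $t+1$ therefore equal one.

**The relation.** Take a vector with at most $r$ faults. Let $e_t$ be the number of faulty ones minus the number of faulty zeros in layer $t$. Then $e$ is a history. Induction on $t$, using the preceding paragraph, gives $N_t=\nu_t(e)$. Since $\lambda v_t=-v_{t-1}$, equation (1) telescopes:
$$\Big|\sum_tv_tN_t\Big|=|v_g|\,y(e)\le2rq\lambda^{1-g}\le W\lambda^{-g}.$$

**Gates.** Batcher's network sorts $W$ bits with $O(W\log^2W)$ gates. One network per layer supplies all predicates $N_t\ge i$.

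Every nonempty $e^\flat$, and each of its nonempty prefixes, has the form $(e,k)$ with $e$ live. There are at most $(2r+1)q\le W$ such histories of each length $t$. For each of them,
$$[N_{\le t}\succeq\nu(e,k)]=[N_{<t}\succ\nu(e)]\vee\big([N_{<t}\succeq\nu(e)]\wedge[N_t\ge I(e)+k]\big).$$
The strict comparison has the same formula with $I(e)+k+1$. All comparisons therefore cost $O(gW)$ further gates. ∎

### A.3 Proof of Lemma 5

**Reliable gates.** On $[0,1]$, use the link
$$f(u)=\kappa u+(1-\kappa)\max\{2u-1,0\}^3.$$
Its slope lies in $[\kappa,6]$. A node with this link and two parents of weight $1/2$ computes AND without error on equal inputs. On unequal inputs, its error probability is $\kappa/2$.

Suppose a gadget is exact on equal inputs and has error at most $p$ on unequal inputs. Apply two independent copies to the inputs, and a third copy to their outputs. The result is exact on equal inputs and otherwise has error at most $p^2+2p\cdot p=3p^2$.

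After $i$ iterations, the gadget has $3^i$ nodes and error at most $(3\kappa/2)^{2^i}\le\kappa^{2^{i-1}}$. Thus $O(m^{\log_23})$ nodes give error at most $\kappa^m$. The link $1-f(1-u)$ gives OR in the same way. Constants and coins use the identity link.

**Protection from interventions.** Make $2r+1$ copies of the circuit computing the rules. They read the same system nodes and coins, and each has its own constants. Make each system node the output of a private majority circuit on its $2r+1$ computed values. A majority circuit needs $O(r^2)$ gates. Replace every gate by a reliable gadget. This gives the stated size.

Let $D_a$ contain the system nodes whose majority circuit, including its output, contains a clamped node. Then $|D_a|\le r$. At least $r+1$ copies of the rule circuit contain no clamped node.

With probability at least $1-n'\kappa^m$, every gadget without a clamped node is correct on its actual inputs. On this event, the untouched copies compute all rules correctly from the actual values of the system nodes and coins. Every system node outside $D_a$ then obeys its rule. ∎

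### A.4 Proof of Theorem 1

Apply Lemma 4 with $\lambda=2$, followed by Lemma 5. Let $h$ be $\sum_tv_tN_t$ divided by the $\ell_1$ norm of its coefficient vector. That norm lies in $[W,2W]$, and $|h|\le1$ everywhere. For every $a\in\mathcal A_r$,
$$\mathbb E_a[h^2]\le4^{-g}+n'\kappa^m,\qquad n'=O\big(r^3(2g+1)^rm^{\log_23}\log^2W\big).$$

For (i), take $m=3C$ and $\kappa=8^{-g/m}$. We can choose $g=\Omega_C((n/\log^2n)^{1/r})$ with $n'\le n-3$, because $r^{3/r}$ is bounded. The hypothesis on $r$ gives $g\ge\log_2n$ and $\kappa\le1/4$ for large $n$. Hence $n'\kappa^m\le4^{-g}$, and Lemma 3 gives the lower bound
$$\frac{4^g}{2}=(L/\kappa)^C\,6^{-C}\,2^{g-1}.$$

For (ii), take $\kappa=1/4$ and $m=2g$. Then $n'=O_r(g^{r+\log_23}\log^2g)$. Since $\log_23<1.6$, we can choose $g=\Omega_r(n^{1/(r+1.6)})$. Lemma 3 again gives $4^g/2$. ∎

To prove Remark 6, note that exactly $I(\emptyset)=r$ nodes of the first layer have rule one. Clamping $r$ of the other nodes in that layer to one produces the largest history, $(r,0,\dots,0)$. Every comparison rule in the later layers then equals one. Clamping one more node of the first layer to one leaves those rules unchanged and raises $\sum_tv_tN_t$ by exactly one.

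These clamps affect only system nodes, so the BGLM follows this computation except with probability $n'\kappa^m\le4^{-g}$. Thus $\mathbb E[h]=\Omega(1/W)=\Omega(1/n)$ under this intervention. Its rewards in the two models differ by $\mathbb E[h]/8$. An estimate to within a sufficiently small multiple of $1/n$ would distinguish the models.

### A.5 Proof of Theorem 2

Let $g$ be large and put $r=\lambda=2^g$. We build a BGLM with $2^{O(g)}$ nodes to which Lemma 3 applies with $\omega=2^{-g^2+O(g)}$. Taking $g$ to be a small constant multiple of $\log_2n$ then proves the theorem. Smaller budgets only restrict the agent further.

**Copies.** Let $\mathcal C$ be the system of Lemma 4 with $g$ layers, ratio $\lambda$, and tolerance for $g$ faults. Its width is $W=2^{O(g)}$. Take a copy $\mathcal C_{t,i}$ for each $1\le t\le g$ and each integer $-r<i\le r$. In this copy, call the last node of layer $t$ *virtual*. Call all its other nodes *slots*.

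Give each slot an index in $\{1,\dots,M\}$, where $M=4^g$. Each bit of each index is the parity of its own set of $r+1$ fair coins. The total number of coins is $K=2^{O(g)}$.

**Hosts.** The nodes of the new system are called *hosts*. They are divided into banks $0,\dots,K$, each with $g$ layers. In each bank, layer $t$ has $M$ hosts for every slot of layer $t$. Add padding so that the first layer has $H$ hosts and each later layer has $(1+\lambda)H$, with $H=2^{O(g)}$.

Give every host in layer $t$ the coefficient $v_t=(-\lambda)^{1-t}$. By telescoping, the coefficients of one bank sum to $v_gH$.

Let $k$ be the number of coins equal to one. In bank $k$, the host selected by a slot's index is *real*. All other hosts, in all banks, are *decoys*. The rules are as follows.

- Decoys in banks below $k$ have rule one. All other decoys have rule zero.
- A real host evaluates the rule of its slot, reading the real hosts and the virtual node of its copy.
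- The virtual node of $\mathcal C_{t,i}$ is read as $\mathbb I\{\Phi_t\ge i\}$. Here $\Phi_t$ is the number of decoys in layer $t$ that equal one, minus the number of layer-$t$ hosts in banks below $k$.

Each host reads only coins and earlier layers.

**Monotone implementation.** Fix a bank $b$, and first suppose $k=b$. The predicates that a host is real or a decoy have circuits of size $2^{O(g)}$ in the coins. By De Morgan's laws, negations are needed only at the coins.

The value of a slot is the OR, over its hosts, of "this host is real and equals one." The predicate $\Phi_t\ge i$ is a threshold function of the bits "this host is a decoy and equals one." Thus each rule of bank $b$ has an AND/OR circuit of size $2^{O(g)}$ in the earlier hosts, the coins and the negated coins.

When $k=b$, a coin is zero exactly when at least $b$ of the other coins are one. This is Berkowitz's substitution. It turns the circuit into a negation-free circuit $\phi$ that is correct when $k=b$. The circuit
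$$[k>b]\vee([k\ge b]\wedge\phi)$$
computes the required rule for every $k$. The whole system is therefore monotone and uses $2^{O(g)}$ gates. Apply Lemma 5 with budget $r$, $\kappa=1/4$ and $m=g^2$.

**The relation.** Fix $a\in\mathcal A_r$. Every parity contains an unclamped coin, so the indices are independent and uniform. Say that a slot is *hit* if its index selects a host of $D_a$ in some bank. These events are independent across slots, and their probabilities sum to at most $r/M=2^{-g}$. The probability of at least $g$ hits is therefore at most $2^{-g^2}$.

Outside an event of probability $2^{-g^2+O(g)}$, fewer than $g$ slots are hit and all faulty hosts lie in $D_a$. Each copy then has at most $g$ faults, counting its virtual node. By Lemma 4, its weighted sum $Q_{t,i}$, including the virtual node, satisfies $|Q_{t,i}|\le W\lambda^{-g}$.

Also $|\Phi_t|\le r$, so $\Phi_t+r=\sum_{i=-r+1}^r\mathbb I\{\Phi_t\ge i\}$. Let $N_t$ count the hosts of layer $t$ that equal one, over all banks. Separating real hosts from decoys gives
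$$\sum_tv_t(N_t+r)=k\,v_gH+\sum_{t,i}Q_{t,i}.$$
The right side has absolute value at most
$$KH\lambda^{1-g}+2rgW\lambda^{-g}=2^{-g^2+O(g)}.$$

Let $h$ be the left side divided by the $\ell_1$ norm of the host coefficients. That norm is at least $H\ge r$, so $|h|\le2$ everywhere. Consequently $\mathbb E_a[h^2]\le2^{-g^2+O(g)}$, as required. ∎

## B Proofs for Propositions in Section 5

### B.1 Proof of Lemma 8

For a prefix $u$, let $\bar u$ be its completion obtained by obeying all later rules. Completion adds no faults. If $u\le u'$ have equal length, then $\bar u\le\overline{u'}$. Write $|x|$ for the number of ones in $x$, and define
$$\ell(u)=|\overline{u1}|-|\overline{u0}|\in[1,n].$$

Put $\tau_1=0$ and $\tau_j=2\tau n^{j-2}$ for $j\ge2$. Then $\tau_j\ge2\tau+(n-1)\tau_{j-1}$. Let $S(j,b)=\sum_{i=1}^b\binom ji$. Pascal's identity gives
$$S(j,b)=S(j-1,b)+1+S(j-1,b-1).$$

**Claim.** Let $j\ge1$ and $1\le b\le r$. Suppose $|v_k|>\tau_j$ and the prefix $u\in\{0,1\}^{k-1}$ has at most $r-b$ faults. Then $\ell(u)\ge S(j,b)$.

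We use induction on $j$, over all monotone systems. The case $j=1$ says $\ell(u)\ge1$.

Let $j\ge2$. Call a node $l>k$ *heavy* if $|v_l|>\tau_{j-1}$. We will use the following observation twice.

> $(*)$ If $z$ extends $u0$, $z'$ extends $u1$, and both have at most $r$ faults, then they differ at a heavy node.

Otherwise $|v^\top(z'-z)|>\tau_j-(n-1)\tau_{j-1}\ge2\tau$, which contradicts the hypothesis of the lemma.

Put $x=\overline{u0}$ and $x'=\overline{u1}$. One of them has at most $r-b$ faults, and the other has at most $r-b+1$. Complementing all bits gives another monotone system and preserves faults, the values $|v_l|$, and $\ell$. We may therefore assume that $x$ has at most $r-b$ faults.

By $(*)$, there is a first heavy node $p$ at which $x$ and $x'$ differ. It has $x_p=0$ and $x'_p=1$.

*Case $b=1$.* Put $z=\overline{x_{<p}1}$. Then $x\le z\le x'$, and $z$ differs from $x'$ at $k$. Since $x=\overline{x_{<p}0}$, induction gives
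$$\ell(u)\ge\ell(x_{<p})+1\ge S(j-1,1)+1=S(j,1).$$

*Case $b\ge2$.* Put $z'=\overline{x'_{<p}0}$. It has at most $r-b+2\le r$ faults, and $x\le z'\le x'$. By $(*)$, the vectors $x$ and $z'$ differ at a heavy node $l$. They agree at $p$ and at every heavy node before $p$, so $l>p$.

Put $z=\overline{x_{<l}1}$. We have $x_{<l}1\le z'_{\le l}$, and $z'$ has no faults after $p$. Therefore
$$x\le z\le z'\le x'.$$
The first step of this chain changes $\ell(x_{<l})$ bits. The second changes bit $k$. The third changes $\ell(x'_{<p})$ bits.

The prefixes $x_{<l}$ and $x'_{<p}$ have at most $r-b$ and $r-(b-1)$ faults, respectively. Both $l$ and $p$ are heavy. By induction,
$$\ell(u)\ge S(j-1,b)+1+S(j-1,b-1)=S(j,b).$$
This proves the claim.

Now $S(g,r)\ge\binom gr\ge(g/r)^r>n$. Applying the claim to fault-free prefixes with $b=r$ shows that $|v_k|\le\tau_g$ for all $k$. Hence $\|v\|_1\le2\tau n^{g-1}$. Finally, $|v_0|\le\tau+\|v\|_1$, and the lemma follows. ∎

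### B.2 Proof of Lemma 9

Fix a Euclidean unit vector $w$ and all thresholds $U$. The ancestors of $X_j$ form a monotone system. Each of its vectors with at most $r$ faults is produced by an action in $\mathcal A_r(j)$.

Since $\|w\|_1\ge1$, Lemma 8 gives such an action with $|w^\top V|\ge1/(5n^g)$. Thus, for every $U$, the sum of $(w^\top V)^2$ over $a\in\mathcal A_r(j)$ is at least $1/(25n^{2g})$. Take the expectation over $U$. ∎

### B.3 Proof of Theorem 10

The algorithm uses at most $2nm=O(n^7\mu^{-2}(L/\kappa)^4\varepsilon^{-2}\log(n/\delta))$ rounds. Since $1/\mu=n^{O(g)}$, this is the stated bound.

**Concentration.** By Hoeffding's inequality, an average of $m$ independent variables in $[-1,1]$ differs from its mean by more than $\eta$ with probability at most $\delta/(3n^3)$. We apply this to at most $3n^3$ averages, so the following statements hold together with probability at least $1-\delta$.

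First, $|\hat A_{ij}-A_{ij}|\le\eta$ for all $i,j$. By Lemma 7, $R_j$ contains only ancestors of $X_j$, and every omitted parent has weight at most $2\eta/\kappa$. In particular, the estimated and true graphs have a common topological order.

Condition on these sets, and consider the independent data of step 4. The vector $V_t$ has at most $n$ coordinates. Taking sums over the rounds in which $X_j$ is not clamped, put
$$\hat\Sigma_j=\frac1m\sum_tV_tV_t^\top,\qquad \xi_j=\frac1m\sum_t\big(X_{t,j}-p_j(X_t)\big)V_t.$$
Lemma 9 gives $\mathbb E\hat\Sigma_j\succeq\mu I$. Also $\mathbb E\xi_j=0$, because the regressors are ancestors of $X_j$. Every entry of these arrays is within $\eta$ of its mean. Hence
$$\hat\Sigma_j\succeq(\mu-n\eta)I\succeq(\mu/2)I,\qquad\|\xi_j\|_\infty\le\eta.$$

**Weights.** Let $\theta_j^\circ$ be the true weight vector restricted to the intercept and $R_j$. The omitted parents change the conditional probability by at most $2nL\eta/\kappa$. Therefore
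$$\|\nabla\mathcal L_j(\theta_j^\circ)\|_\infty\le3nL\eta/\kappa.$$

The function $\mathcal L_j$ is $(\kappa\mu/2)$-strongly convex, and $\theta_j^\circ$ is feasible. The first-order optimality condition at $\hat\theta_j$ gives
$$\|\hat\theta_j-\theta_j^\circ\|_2\le\frac{2}{\kappa\mu}\|\nabla\mathcal L_j(\theta_j^\circ)\|_2.$$
Extend $\hat\theta_j$ by zeros and add the omitted weights. This yields
$$\|\hat\theta_j-\theta_j\|_1\le\frac{6n^2L\eta}{\kappa^2\mu}+\frac{2n\eta}{\kappa}\le\frac{\varepsilon}{nL}.$$

**Interventions.** Every estimated conditional probability is now within $\varepsilon/n$ of the true one, at every input. Fix any intervention and run both models with the same thresholds, in their common topological order. Each node is the first disagreement with probability at most $\varepsilon/n$. Thus $\mathrm{TV}(\hat P_a,P_a)\le\varepsilon$. ∎

## C Proof of Theorem 12

For the upper bound, take $r=\lceil\log_2n\rceil$ in the analysis only. An action $a\in\mathcal A_r(j)$ removes at most $r$ factors from the observational product formula. Each removed factor is at least $\gamma$. Hence $P_{do()}(x)\ge\gamma^rP_a(x)$ for every $x$.

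Averaging over $a\in\mathcal A_r(j)$ and applying Lemma 9 gives
$$\mathbb E_{do()}[VV^\top]\succeq\gamma^r\mu I.$$
Run Algorithm 1 with null interventions in step 4 and with $\gamma^r\mu$ in place of $\mu$. The proof in Appendix B.3 applies unchanged, and $(\gamma^r\mu)^{-1}=(n/\gamma)^{O(\log n)}$.

For the lower bound, start with the network and the function $h$ of Appendix A.5, where $r=2^g$. Replace each link $f$ by $1/n+(1-2/n)f$. The new network is $(1/n)$-positive, and its slopes lie in $[1/5,6]$ for large $n$.

This change is equivalent to clamping each node independently, with probability $2/n$, to a fair bit. The probability of at least $r$ such clamps is at most $2^r/r!\le2^{-g^2}$ for large $g$. Otherwise, the random clamps and the agent's atomic intervention together form an action in $\mathcal A_r$.

Since $|h|\le2$, we still have $\mathbb E_a[h^2]\le2^{-g^2+O(g)}$ for every $a\in\mathcal A_1$. Lemma 3 adds no parents other than fair coins, so it preserves positivity and gives the required hard pair. ∎
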